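# The Price of the Best Regularizer in Instance-Optimal Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether one online policy can match, on every loss sequence, the regret of follow-the-regularized-leader with the regularizer chosen in hindsight. For $m$ experts with binary losses we give such a policy, *Chaining Adapted Regret Traces* ($\mathsf{CHART}$). Its regret is at most $1+\varepsilon$ times the realized regret of every $\theta$-Lipschitz regularizer, plus a price that does not depend on the horizon. For small fixed $\varepsilon$, the optimal price is $\Theta(\theta)$ for two experts, between $\theta\ln\theta$ and $\theta\ln^2\theta$ for three, and $\Theta(\theta^{m-2})$ for $m\ge4$. The transition reflects the transience of random walk in dimension three. In binary prediction, $\mathsf{CHART}$ is constant-competitive with the peak regret of every regularized or perturbed leader, and its guarantee is optimal up to constants among all guarantees, for any policy, that are monotone in the level-crossing counts of the sequence. For many experts, the price is linear in $m$ against all perturbed leaders, and logarithmic in $m$ against all strongly convex, symmetric, separable regularizers.

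## 1 Introduction

This paper studies how large a family of learning rules a single policy can compete with, when the comparison is between *regrets* and is made separately on each input. An example shows why two reference policies are not enough.

**Example 1 (Binary Prediction).** A policy predicts bits $y_1,\dots,y_n$. Its regret is its expected number of errors minus that of the better constant prediction. Suppose the input consists of $k$ pairs, each $01$ or $10$, followed by ones. Follow-the-leader ($\mathsf{FTL}$) has regret about $k/2$, and the minimax policy of Cover (1966) has regret about $\sqrt{n/2\pi}$. Yet the rule "predict $1$ unless the zeros lead by at least two" has regret $0$.

Banerjee, Bhatt and Yu (2024) showed that their $\mathsf{SMART}$ policy is $e/(e-1)$-competitive with the smaller of the regret of $\mathsf{FTL}$ and a worst-case bound. The sequences of Example 1 are their hard instances. The example shows that these sequences are easy for a third policy, which is $\mathsf{FTL}$ with a linear regularizer. Since $\mathsf{FTL}$, Hedge and lazy gradient descent differ only in their regularizers, it is natural to ask for a policy that competes with all regularizers at once.

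Let $\Delta$ be the simplex over $m$ experts. In round $t$ a policy plays $a_t\in\Delta$ and then sees a loss vector $\ell_t$. Unless we say otherwise, $\ell_t\in\{0,1\}^m$. With $L_t=\sum_{s\le t}\ell_s$ and $L_t^*=\min_iL_{t,i}$,
$$\mathrm{Reg}(\mathsf{ALG},\ell^n)=\textstyle\sum_{t=1}^n\langle a_t,\ell_t\rangle-L_n^* .$$
For continuous $\psi:\Delta\to\mathbb R$, the policy $\mathsf{FTRL}_\psi$ plays a minimizer of $\langle a,L_{t-1}\rangle+\psi(a)$. Ties are broken by any fixed rule that depends only on the set of minimizers. We write $\mathrm{Reg}(\psi,\ell^n)$ for its regret.

The *scale* $\|\psi\|$ is the least $\theta$ such that $|\psi(a)-\psi(b)|\le\frac\theta2\|a-b\|_1$ on $\Delta$. It bounds the lead that $\psi$ can overrule. For a fixed shape of regularizer, it is proportional to the inverse learning rate.

**Definition 1 (Price of instance optimality).** The price $P_{m,\varepsilon}(\theta)$ is the infimum of the numbers $A$ for which some policy satisfies
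$$\mathrm{Reg}(\mathsf{ALG},\ell^n)\le(1+\varepsilon)\,\mathrm{Reg}(\psi,\ell^n)+A$$
for all $n$, all $\ell^n$, and all $\psi$ with $\|\psi\|\le\theta$.

It is not evident that the price is finite. The class is infinite-dimensional, and the comparator is fitted to the sequence after the fact. Standard aggregation of the policies' losses adds a term of order $\sqrt n$, even when the best regret is a constant.

### 1.1 Our Contributions

Our main result determines the price for every number of experts, apart from one logarithmic factor at $m=3$.

**Theorem (See Theorems 2 and 3, and Corollary 2).** *Fix $m$ and a sufficiently small $\varepsilon>0$. The price, and the best competitive ratio over $n$ rounds against $\inf_\psi\{\mathrm{Reg}(\psi,\ell^n)+\|\psi\|+1\}$, are as follows.*

| Experts | Price | Competitive ratio |
|---|---|---|
| $m=2$ | $\Theta(\theta)$ | $\Theta(1)$ |
| $m=3$ | $\Omega(\theta\ln\theta)$ and $O(\theta\ln^2\theta)$ | $O(\ln^2n)$ |
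| $m\ge4$ | $\Theta(\theta^{m-2})$ | $\Theta\big(n^{(m-3)/(2m-4)}\big)$ |

*One policy attains the upper bounds on the price for all $\theta$ and $n$ simultaneously.*

The usual analysis of a single known regularizer already pays its range, which can be as large as $\theta$. So with two or three experts, the entire shape of the regularizer can be learned at almost no extra cost. With four this is impossible, even among small smooth perturbations of the quadratic regularizer.

For binary prediction we obtain more. The regret of our policy is at most a constant times
$$\min_h\big\{|h|+\tfrac12(\text{number of times the lead crosses level }h)\big\}.$$
This is within a constant of the peak regret of every monotone rule, with no restriction on scale (Corollary 1). Up to constants, no policy of any kind has a smaller guarantee that is monotone in the crossing counts (Theorem 5). On Example 1 the bound is $O(1)$.

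The upper bounds come from a chaining theorem that holds in any online learning problem (Theorem 1). It also gives prices with mild dependence on $m$ for perturbed leaders and for separable regularizers (Theorem 6). Our results are information-theoretic, and we make no claim about running time.

### 1.2 Related work

The closest results compare a policy with the realized regret of a few others. $\mathsf{FlipFlop}$ (de Rooij et al., 2014) and $\mathsf{SMART}$ combine $\mathsf{FTL}$ with a worst-case bound. Koolen, van Erven and Grünwald (2014) compete with a range of learning rates for Hedge, losing a polylogarithmic factor. The shape of the regularizer is fixed in that work. Even-Dar et al. (2008) and Kapralov and Panigrahy (2011) stay within a constant of one distinguished policy, but pay roughly $\sqrt n$ against the others.

Other work selects regularizers by different criteria. Srebro, Sridharan and Tewari (2011) and Gatmiry, Schneider and Jegelka (2024) find regularizers that are near-optimal in the worst case. Ito, Tsuchiya and Honda (2024) tune learning rates competitively against an upper bound on regret. Gupta, Moondra and Singh (2026) select online from a family of mirror maps. We know of no earlier horizon-free comparison with the realized regret of a nonparametric class of regularizers.

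We borrow several ideas. Monotone adapted regret traces come from Banerjee et al., and the mixability gap of de Rooij et al. plays the same role for Hedge. Lemma 1 is the standard potential decomposition (Abernethy et al., 2014). Bounding the movement of Hedge by its loss is due to Blum and Burch (2000). Recursive combination on trees follows work on metrical task systems (Bartal et al., 1997) and on chaining (Cesa-Bianchi and Lugosi, 1999). Lemma 4 uses the perturbation argument of Kalai and Vempala (2005). The logarithm in our lower bound for three experts is analogous to the one in planar matching (Ajtai, Komlós and Tusnády, 1984).

## 2 Instance Optimality over All Regularizers: Achievability via $\mathsf{CHART}$

Throughout, $C$ and $c$ are positive constants that may change between occurrences. They depend only on $m$ unless we say otherwise.

**Definition 2 (Trace).** A *trace* of a policy consists of *increments* $\delta_t\ge0$ and *biases* $B_t$, both determined by $\ell^t$, such that
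$$\mathrm{Reg}(\mathsf{ALG},\ell^t)=\Sigma_t+B_t-B_0,\qquad \Sigma_t=\textstyle\sum_{s\le t}\delta_s .$$

Banerjee et al. observed that $\mathsf{FTL}$ has a trace with zero bias. Allowing a bias covers every regularizer.

**Lemma 1 (Regret of $\mathsf{FTRL}$).** *Define the potential $F(L)=\min_{a\in\Delta}\{\langle a,L\rangle+\psi(a)\}$. For losses in $[0,1]^m$, $\mathsf{FTRL}_\psi$ has the trace*
$$\delta_t=\langle a_t,\ell_t\rangle-F(L_t)+F(L_{t-1})\in[0,1],\qquad B_t=F(L_t)-L_t^*. \tag{1}$$
*Moreover $\min\psi=B_0\le B_t\le\max\psi$. Hence $\Sigma_t^\psi\le\mathrm{Reg}(\psi,\ell^n)$ for all $t\le n$.*

*Proof.* The identity for the regret telescopes. Since $a_t$ attains $F(L_{t-1})$, we have $F(L_{t-1})\le F(L_t)\le F(L_{t-1})+\langle a_t,\ell_t\rangle$. The bounds on $B_t$ follow from $\min_a\langle a,L_t\rangle=L_t^*$. ∎

Three features of traces drive the algorithm.

- Increments are **nonnegative**, so learning over them incurs a multiplicative error.
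- Moving weight between two policies costs only the **difference of their biases**, which is small for similar regularizers.
- A suitable mixture of policies with traces **has a trace itself**, so mixing can be iterated.

Consider a tree of depth $K$ whose leaves, all at depth $K$, are policies with traces. We say it has *radii* $r_k>0$ and *degrees* $N_k\ge2$ if two conditions hold at each node of depth $k<K$. The node has at most $N_k$ children. Any two leaves below it have increments within $r_k$ and biases within $r_k$, at all times and on all inputs. Put
$$J=\textstyle\sum_{k<K}\sqrt{r_k\ln N_k}.$$

> **Algorithm 1: Chaining Adapted Regret Traces ($\mathsf{CHART}$)**
>
> **Input:** a tree as above and $\varepsilon\in(0,1]$. Set $\alpha_k=\varepsilon\sqrt{r_k\ln N_k}/(4J)$.
>
> In round $t$, from the bottom up, each internal node $v$ of depth $k$ does the following.
>
> 1. It mixes the actions of its children $i$ with weights $p_t(i)\propto\exp(-\alpha_k\Sigma^i_{t-1}/(2r_k))$.
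> 2. After seeing $\ell_t$, it sets $B_t^v=\sum_ip_{t+1}(i)B^i_t$ and $\Sigma_t^v=\mathrm{Reg}(v,\ell^t)-B_t^v+B_0^v$. The first formula also defines $B^v_0$.
>
> **Play** the action of the root.

**Theorem 1 (Chaining of traces).** *In any online learning problem where actions can be mixed, Algorithm 1 has a trace satisfying*
$$\Sigma_t\le(1+\varepsilon)\Sigma_t^i+16J^2/\varepsilon$$
*for every leaf $i$ and every $t$. Its bias is a convex combination of the leaves' biases. Each increment is at most twice the largest leaf increment.*

The bound contains neither the horizon nor the cumulative loss. Applying it to a suitable tree gives our main upper bound. Define
$$\Pi_2(\theta)=\theta,\qquad \Pi_3(\theta)=\theta\ln^2\theta,\qquad \Pi_m(\theta)=\theta^{m-2}\quad(m\ge4).$$

**Theorem 2 (Regret of $\mathsf{CHART}$ against all regularizers).** *For every $m\ge2$ and $\varepsilon\in(0,1]$, an instantiation of $\mathsf{CHART}$ satisfies, for all $\psi$, all $\ell^n$ and all $t\le n$,*
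$$\mathrm{Reg}(\mathsf{CHART},\ell^t)\le(1+\varepsilon)\,\mathrm{Reg}(\psi,\ell^n)+C\varepsilon^{-2}\,\Pi_m(\|\psi\|+2).$$

### 2.1 Illustrating the Guarantee in Binary Prediction

Let $S_t$ be the number of ones minus the number of zeros in $y^t$. For $h\in\mathbb Z+\frac12$, let $N_h(y^n)$ count the steps of $S$ that cross $h$. Define the *crossing complexity*
$$\kappa(y^n)=\min_h\big\{|h|+\tfrac12N_h(y^n)\big\}.$$

A *monotone rule* predicts $1$ with probability $f(S_{t-1})$, for a nondecreasing $f:\mathbb Z\to[0,1]$. This includes every fixed regularizer, whatever its scale, and every perturbed leader with a fixed noise law.

**Corollary 1.** *There is an absolute constant $C$ such that, for every $y^n$ and every monotone rule $f$,*
$$\mathrm{Reg}(\mathsf{CHART},y^n)\le C\kappa(y^n),\qquad \kappa(y^n)\le3\max_{0\le t\le n}\mathrm{Reg}(f,y^t)+\tfrac12 .$$

*Proof.* Let $T_h$ predict $1$ exactly when $S_{t-1}>h$. This is $\mathsf{FTRL}$ with a linear regularizer of scale $|h|$. A correct prediction increases $|S-h|$ by one. An error decreases it by one, unless the step crosses $h$, in which case it is unchanged. Summing over rounds gives
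$$\mathrm{Reg}(T_h,y^t)=\tfrac12N_h(y^t)+\min\{|h|,|S_t|\}\,\mathbf 1\{hS_t>0\}. \tag{2}$$
The first claim follows from Theorem 2 with $\varepsilon=1$, since $\kappa\ge\frac12$.

Equation (2) also holds for $h=\pm\infty$, with $N_h=0$. The rule $f$ is the average of $T_h$ over a random level $h$ with $\mathbb P(h<s)=f(s)$. Let $M^\pm=\max_{0\le t\le n}(\pm S_t)$. The levels $\pm(M^\pm+\frac12)$ are never crossed, so for every $h$,
$$\kappa\le\tfrac12+\tfrac12N_h(y^n)+\min\{h,M^+\}\mathbf 1\{h>0\}+\min\{|h|,M^-\}\mathbf 1\{h<0\}.$$
Take expectations over $h$. By (2), each of the last three terms has expectation at most $\mathrm{Reg}(f,y^t)$ for some $t\le n$. ∎

Since $\mathsf{FTL}$ is the average of $T_{1/2}$ and $T_{-1/2}$, we have $\kappa\le\mathrm{Reg}(\mathsf{FTL},y^n)+\frac12$. Averaging over the levels $|h|<\lceil\sqrt n/2\rceil$ gives $\kappa\le\sqrt n+\frac12$. So Corollary 1 recovers the guarantee of $\mathsf{SMART}$, with a larger constant. In Example 1, $\kappa\le\frac32$.

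### 2.2 Proofs for General Online Learning

**Lemma 2 (Merging traces).** *Suppose $N$ policies have traces whose increments are always within $r$ of each other, and likewise their biases. Let $\alpha\in(0,1]$, and mix the policies with weights $p_t(i)\propto\exp(-\alpha\Sigma^i_{t-1}/r)$. Write $\delta_t^-=\min_i\delta_t^i$. The mixture has a trace with bias $\sum_ip_{t+1}(i)B_t^i$, and*
$$\delta_t^-\le\delta_t\le\delta_t^-+(1+\alpha)\max_i(\delta^i_t-\delta_t^-),\qquad \Sigma_t\le(1+\alpha)^2\Big(\min_i\Sigma^i_t+\frac{r\ln N}\alpha\Big).$$

*Proof.* Let $\eta=\alpha/r$ and $x_t(i)=\delta^i_t-\delta_t^-\in[0,r]$. With the stated bias, the increment of the mixture is
$$\delta_t=\delta_t^-+\langle p_t,x_t\rangle+\textstyle\sum_i\big(p_t(i)-p_{t+1}(i)\big)B^i_t .$$
We have $p_{t+1}(i)\ge p_t(i)e^{-\eta x_t(i)}\ge p_t(i)(1-\eta x_t(i))$. So the total variation distance between $p_t$ and $p_{t+1}$ is at most $\eta\langle p_t,x_t\rangle$. The last sum is therefore at most $\alpha\langle p_t,x_t\rangle$ in absolute value, and
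$$\delta_t^-\le\delta_t\le\delta_t^-+(1+\alpha)\langle p_t,x_t\rangle. \tag{3}$$

On $[0,r]$, convexity gives $e^{-\eta x}\le1-(1-e^{-\alpha})x/r\le1-\eta x/(1+\alpha)$. Hence, for each $i$,
$$-\ln N-\eta\sum_{s\le t}x_s(i)\le\sum_{s\le t}\ln\langle p_s,e^{-\eta x_s}\rangle\le-\frac\eta{1+\alpha}\sum_{s\le t}\langle p_s,x_s\rangle .$$
Sum (3) over rounds and substitute this bound. ∎

*Proof of Theorem 1.* Let $\Lambda_k=\prod_{j\ge k}(1+\alpha_j)\le e^{1/4}<2$. Fix a round and a node $v$ of depth $k$. Let $\underline\delta$ and $\overline\delta$ be the smallest and largest leaf increments below $v$. We claim that $B^v$ is a convex combination of the leaf biases below $v$, and that
$$\underline\delta\le\delta^v\le\underline\delta+\Lambda_k(\overline\delta-\underline\delta).$$

This is clear at the leaves. The right side is nonincreasing in $\underline\delta$ and nondecreasing in $\overline\delta$. So by induction, all children of $v$ have increments in $[\underline\delta,\underline\delta+\Lambda_{k+1}(\overline\delta-\underline\delta)]$. Lemma 2 then applies at $v$ with $r=2r_k$, and proves the claim.

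Applying Lemma 2 along the path from the root to leaf $i$ gives
$$\Sigma_t\le e^{\varepsilon/2}\Big(\Sigma^i_t+\sum_k\frac{2r_k\ln N_k}{\alpha_k}\Big)\le(1+\varepsilon)\Big(\Sigma_t^i+\frac{8J^2}\varepsilon\Big).\qquad∎$$

The next lemma removes the need to know the scale.

**Lemma 3 (Unknown scale).** *Let $\mathcal C_0\subseteq\mathcal C_1\subseteq\cdots$ be classes of policies with traces. Let $\varepsilon\in(0,1]$, $A_0\ge1$ and $2A_j\le A_{j+1}\le\beta A_j$. Suppose that for each $j$ and each starting round there is a policy with increments at most $2$ and biases in $[0,A_j]$, whose trace from that round on never exceeds $A_j/\varepsilon$ plus $1+\varepsilon$ times that of any member of $\mathcal C_j$ over the same rounds. Then one policy satisfies, for all $i$, all $\pi\in\mathcal C_i$ and all $t$,*
$$\mathrm{Reg}(\mathsf{ALG},\ell^t)\le(1+13\beta\varepsilon)\Sigma^\pi_t+12A_i/\varepsilon^2 .$$

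*Proof.* In phase $j=0,1,\dots$, run the $j$th policy until its trace in the phase exceeds $2A_j/\varepsilon^2$. During the phase, regret grows by at most this trace plus $A_j$. The phases $j<i$ contribute at most $\sum_{j<i}5A_j/\varepsilon^2\le5A_i/\varepsilon^2$.

If the current phase is $z\ge i$, then phases $i,\dots,z$ contribute at most $(1+\varepsilon)\Sigma^\pi_t+4A_z/\varepsilon$. This suffices when $z=i$. If $z>i$, phase $z-1$ was completed, so $2A_{z-1}/\varepsilon^2\le2\Sigma_t^\pi+A_{z-1}/\varepsilon$. Thus $A_z\le2\beta\varepsilon^2\Sigma^\pi_t$, and the bound follows. ∎

Restarting Algorithm 1 resets the weights in the tree but keeps the cumulative losses $L_t$. Theorem 1 holds from any starting round.

### 2.3 Proof of Theorem 2

Regularizers with close potentials can play very different actions near a tie, so they cannot serve directly as leaves. We replace each by a policy that learns how to break ties and depends on the potential in a Lipschitz way. We use two published results.

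- **Entropy of convex functions** (Bronshtein, 1976). The convex $1$-Lipschitz functions $[0,1]^d\to[-1,1]$ have an $s$-cover in the supremum norm of log-size at most $C_ds^{-d/2}$.
- **Sensitivity of linear programs** (Schrijver, 1986, Theorem 10.5). For each matrix $H$ there is a constant $C_H$ with the following property. If one linear objective has finite optima over $\{Hx\le b\}$ and $\{Hx\le b'\}$, then each optimizer of the first program is within $C_H\|b-b'\|_\infty$ of an optimizer of the second.

**States.** Fix an integer $\theta\ge2$. Let $\mathcal F$ be the set of potentials of regularizers with $\|\psi\|\le\theta$, normalized so that $\min\psi=0$. Each $F\in\mathcal F$ is concave and nondecreasing, and $F(L+s\mathbf 1)=F(L)+s$.

For $L\in\mathbb Z^m$, call $L_i-\min_jL_j$ the *lag* of expert $i$. The *state* $g(L)$ is the vector of lags, each capped at $\theta+1$. The set $G$ of states has size at most $m(\theta+2)^{m-1}$.

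Moving weight to a leader from an expert with lag at least $\theta$ never increases $\langle a,L\rangle+\psi(a)$. It strictly decreases it if the lag exceeds $\theta$. Consequently $\mathsf{FTRL}_\psi$ plays a function of the state. A capped expert still has lag at least $\theta$ one round later, so for $g=g(L)$ and $\ell\in\{0,1\}^m$,
$$F(L+\ell)=\min_jL_j+F(g+\ell).$$
In particular, $\|F-F'\|:=\max_G|F-F'|$ equals $\sup_{\mathbb Z^m}|F-F'|$, and it is at most $\theta$.

**Lemma 4 (Learning to break ties).** *For each $F\in\mathcal F$ there is a policy $\pi_F$ with trace (1) such that, from any starting round:*

*(a) $\Sigma_t^{\pi_F}\le(1+\varepsilon)\Sigma_t^\psi+C\theta^{m-2}/\varepsilon$ for every $\psi$ with $\|\psi\|\le\theta$ and potential $F$;*

*(b) the increments and biases of $\pi_F$ and $\pi_{F'}$ differ by at most $C\|F-F'\|$.*

*Proof.* For a state $g$, let $\delta(a,\ell)=\langle a,\ell\rangle-F(g+\ell)+F(g)$ and
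$$D(g)=\{a\in\Delta:\ \delta(a,\ell)\ge0\text{ for all }\ell\in\{0,1\}^m\}.$$
This polytope contains the action $a^\psi$ that $\mathsf{FTRL}_\psi$ plays in state $g$. Let $b(x)$ minimize $\langle a,x\rangle$ over $D(g)$, and let $Z\in\mathbb R^m$ have density proportional to $\exp(-\varepsilon\|z\|_1/(2m))$.

In state $g$, the policy $\pi_F$ plays $\mathbb E\,b(Y+Z)$, where $Y$ is the sum of the loss vectors from its earlier rounds in that state. This action lies in $D(g)$, so (1) is a trace.

The minimizer $b(Y+Z)$ is almost surely unique, and $F$ enters only the right-hand sides of the constraints. The sensitivity theorem therefore gives (b).

For (a), the constraints for $\ell=e_i$ and $\ell=\mathbf 1-e_i$ confine $a_i$ to an interval of length
$$w_i(g)=2F(g)-F(g+e_i)-F(g-e_i).$$
Shifting $Z$ by a loss vector changes its density by a factor of at most $e^{\varepsilon/2}\le1+\varepsilon$. Since $\delta\ge0$ on $D(g)$,
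$$\mathbb E\,\delta(b(Y+Z),\ell)\le(1+\varepsilon)\,\mathbb E\,\delta(b(Y+\ell+Z),\ell).$$
Now apply the be-the-leader inequality to the rounds spent in $g$, treating $Z$ as an initial loss:
$$\sum\big[\delta(b(Y+\ell+Z),\ell)-\delta(a^\psi,\ell)\big]\le\langle a^\psi-b(Z),Z\rangle\le\sum_iw_i(g)|Z_i| .$$
As $\mathbb E|Z_i|=2m/\varepsilon$, it remains to show that $\sum_{g\in G}w_i(g)\le C\theta^{m-2}$.

Regard the states as distinct points of $\mathbb Z^m/\mathbb Z\mathbf 1$. Along a line in direction $e_i$, the nonnegative numbers $w_i$ telescope to at most $1$, because the slopes of $F$ lie in $[0,1]$. Such a line is determined by the other $m-1$ coordinates up to a common shift. So at most $(m-1)(\theta+2)^{m-2}$ of these lines meet $G$. ∎

**The tree.** First suppose the horizon $n$ is known. Put $d=m-1$ and $\rho_k=2^{-k}\theta$, and choose $K$ with $\rho_K\le1/n$. Level $k$ of the tree is a maximal subset of $\mathcal F$ with pairwise distances greater than $\rho_k$. The parent of a node is a nearest node in the level above. The leaves carry the policies $\pi_F$.

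Two leaves below a node of depth $k$ are within $4\rho_k$. By Lemma 4(b) we can take $r_k=C\rho_k$.

We bound the degrees in two ways. The set $G$ lies in $m$ cubes of dimension $d$ and side $\theta+1$, and on each cube $F$ is concave and $1$-Lipschitz with values in $[0,\theta]$. Bronshtein's theorem gives $\ln N_k\le C2^{kd/2}$. Also, the children of a node are $\rho_k/2$-separated points in a cube of side $2\rho_k$ in $\mathbb R^G$, so $\ln N_k\le|G|\ln5\le C\theta^d$. Therefore
$$J\le C\sqrt\theta\,\sum_{k\ge0}2^{-k/2}\min\{2^{kd/4},\theta^{d/2}\}.$$

The terms decay geometrically once $2^k\ge\theta^2$. Before that point they decay geometrically if $d=1$, are constant if $d=2$, and grow geometrically if $d\ge3$. In every case $J^2\le C\,\Pi_m(\theta)$.

Each $F\in\mathcal F$ is within $1/n$ of a leaf, whose trace up to round $n$ is then within $C$ of that of $\pi_F$. Theorem 1 and Lemma 4(a) give
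$$\Sigma_t\le(1+\varepsilon)^2\Sigma^\psi_t+C\,\Pi_m(\theta)/\varepsilon\qquad\text{whenever }\|\psi\|\le\theta .$$
Apply Lemma 3 with the scales $\theta=2,4,8,\dots$, and rescale $\varepsilon$ by a constant. For all $\psi$ and all $t\le n$ we obtain
$$\mathrm{Reg}(\mathsf{CHART},\ell^t)\le(1+\varepsilon)\Sigma^\psi_t+C\varepsilon^{-2}\Pi_m(\|\psi\|+2).$$

This inequality does not involve $n$. There are countably many histories and $\Delta$ is compact, so as $n\to\infty$ a subsequence of these policies converges at every history. The limit satisfies the inequality for all $t$. Lemma 1 completes the proof. ∎

## 3 Instance Optimality over All Regularizers: Converse

We now show that the dependence on the number of experts is inherent.

**Theorem 3 (Lower bound on the price).** *For each $m\ge2$ there is $\varepsilon_m>0$ such that, for $0<\varepsilon\le\varepsilon_m$ and all large $\theta$,*
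$$P_{m,\varepsilon}(\theta)\ge c\cdot\begin{cases}\theta,&m=2,\\ \theta\ln\theta,&m=3,\\ \theta^{m-2},&m\ge4.\end{cases}$$
*For $m\ge3$ this holds even against smooth regularizers whose Hessian in $(a_1,\dots,a_{m-1})$ lies between $\frac23\theta I$ and $2\theta I$.*

The adversary moves the cumulative losses as a random walk in dimension $m-1$, which no policy can predict. In hindsight, a regularizer can be bent near each site toward the steps taken from that site. This helps substantially when the walk seldom returns. In all three cases the bound is, up to constants, $\theta^{m-2}$ times the expected number of visits to the origin before the walk travels distance $\theta$. The proof is in Appendix B.

A second construction, given in Appendix C, shows that for $m\ge4$ a larger leading constant does not help.

**Theorem 4 (Lower bound for any leading constant).** *Let $m\ge3$, let $\theta\ge2$ be an integer, and let $n$ be large. For every policy there are a sequence $\ell^n$ and a convex $\psi$, with $\|\psi\|\le\theta$ and $\max\psi-\min\psi\le2$, such that*
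$$\max_{t\le n}\mathrm{Reg}(\psi,\ell^t)\le2,\qquad \mathrm{Reg}(\mathsf{ALG},\ell^n)\ge c\min\{\theta^{m-2},\sqrt n\}.$$

Taking $\theta\ge\sqrt n$ shows that, from three experts on, the scale in Theorem 2 cannot be replaced by the range of $\psi$ or by its peak regret. The scale-free statement of Corollary 1 is special to two experts.

**Corollary 2 (Competitive ratio).** *Let $\gamma_n$ be the least $\gamma$ for which some policy satisfies*
$$\mathrm{Reg}(\mathsf{ALG},\ell^n)\le\gamma\inf_\psi\{\mathrm{Reg}(\psi,\ell^n)+\|\psi\|+1\}$$
*on all sequences of length $n$. Then $\gamma_n=\Theta(1)$ for $m=2$, $\gamma_n=O(\ln^2n)$ for $m=3$, and $\gamma_n=\Theta(n^{(m-3)/(2m-4)})$ for $m\ge4$.*

*Proof.* For $m=2$, the upper bound is Theorem 2. One fair coin followed by zero losses gives the lower bound.

For $m\ge3$, let $\theta_0=\lceil n^{1/(2m-4)}\rceil+1$. Run $\mathsf{CHART}$ with $\varepsilon=1$. If its regret ever exceeds $\sqrt n$, switch to a fresh copy of Hedge, as $\mathsf{SMART}$ does. The total regret is always $O(\sqrt n)$. This gives ratio $O(\sqrt n/\theta_0)$ against every $\psi$ with $\|\psi\|+2>\theta_0$.

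For any other $\psi$, let $U$ be the bound of Theorem 2. Either no switch occurs or $U>\sqrt n$, so the regret is $O(U)$ in both cases. The ratio is then $O(\Pi_m(\theta_0)/\theta_0)$.

The lower bound for $m\ge4$ is Theorem 4 with $\theta=\theta_0$. ∎

In binary prediction we can compare with arbitrary policies. Write $y'\preceq y$ if $N_h(y')\le N_h(y)$ for every level $h$. The sequence $y'$ may be shorter than $y$, and the policy is not told its length.

**Theorem 5 (Optimality of crossing complexity).** *For every sequence $y$ and every policy, even one designed for $y$, there is $y'\preceq y$ with*
$$\mathrm{Reg}(\mathsf{ALG},y')\ge\tfrac14\lfloor\kappa(y)/8\rfloor .$$

So every achievable guarantee that is nondecreasing in the crossing counts is at least $\kappa/32-\frac14$ on every sequence. This covers all bounds that increase with the length $\sum_hN_h$, the best loss $\sum_h\lfloor N_h/2\rfloor$, or the lead-change count $N_{1/2}+N_{-1/2}$. Corollary 1 matches them all at once.

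*Proof.* Let $k=\lfloor\kappa(y)/2\rfloor$ and $q=\lfloor k/4\rfloor=\lfloor\kappa(y)/8\rfloor$. We may assume $q\ge1$. By the definition of $\kappa$, we have $N_h(y)\ge2k$ whenever $|h|<k$.

Draw fair bits until the first time $\tau$ at which $|S_\tau|=k$ or some level has been crossed $2k$ times. The resulting sequence satisfies $y'\preceq y$. Since $\tau$ is bounded, optional stopping gives
$$\mathbb E\,\mathrm{Reg}(\mathsf{ALG},y')=\tfrac12\mathbb E|S_\tau|=\tfrac12\mathbb E\,\#\{0\le t<\tau:S_t=0\}.$$

Consider the first $q$ excursions from zero of the unstopped walk. The probability that one of them reaches distance $k$ is at most $q/k$. Let $U_j$ count their steps from distance $j$ to distance $j+1$. Then $(U_j)$ is a branching process with mean-one geometric offspring and $U_0=q$. Doob's inequality gives $\mathbb P(\max_jU_j\ge k)\le q/k$.

With probability at least $\frac12$ neither event occurs. All $q$ excursions then end before $\tau$, so the expected regret is at least $q/4$. ∎

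## 4 Instance-Optimal Algorithms with Many Experts

The lower bounds use regularizers that can be adjusted independently in many places. Two widely used families cannot be adjusted in this way, and for them the price stays linear in the scale for every $m$. In this section and Appendix A, $C$ is an absolute constant.

For a random vector $Z\in\mathbb R^m$, the perturbed leader $\mathsf{FTPL}_Z$ plays the law of $\arg\min_i(L_{t-1,i}+Z_i)$, with ties broken by index. The coordinates of $Z$ may be dependent and unbounded. Gumbel noise gives Hedge with any prior and learning rate.

**Theorem 6.** *Let $\varepsilon\in(0,1]$.*

*(a) An instantiation of $\mathsf{CHART}$ satisfies, for every noise law and every sequence of binary losses,*
$$\mathrm{Reg}(\mathsf{CHART},\ell^n)\le(1+\varepsilon)\mathrm{Reg}(\mathsf{FTPL}_Z,\ell^n)+C\varepsilon^{-2}m\Big(\mathbb E\big[\max_iZ_i-\min_iZ_i\big]+\ln m\Big).$$

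*(b) Given $n\ge3$, an instantiation of $\mathsf{CHART}$ satisfies, for all losses in $[0,1]^m$,*
$$\mathrm{Reg}(\mathsf{CHART},\ell^n)\le(1+\varepsilon)\mathrm{Reg}(\psi,\ell^n)+C\varepsilon^{-2}(\theta+\ln^4n)\ln m .$$
*This holds simultaneously for all $\theta$ and all $\psi(a)=\sum_if(a_i)$ such that $f$ is convex with slopes in $[0,\theta]$ and $\psi$ is $1$-strongly convex in $\|\cdot\|_1$.*

Part (b) learns the entropy function $f$ together with the learning rate. Both parts are proved in Appendix A.

## 5 Conclusion

Regret traces are closed under mixing, and this allows instance optimality to be extended from two reference policies to all regularized leaders. The resulting price is independent of the horizon, and it is nearly linear in the scale exactly when there are at most three experts. In binary prediction, crossing complexity is the best monotone guarantee up to constants.

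We have not closed the gap between $\theta\ln\theta$ and $\theta\ln^2\theta$ for three experts, and we do not know whether $\gamma_n$ is bounded in that case. Efficient implementations and the optimal dependence on $\varepsilon$ also remain open.

## A Omitted proofs from Section 4

**Part (a).** First let $Z=z$ be deterministic, with $\min_iz_i=0$. Order the coordinates by fractional part, breaking ties by index. Replace the fractional parts, in that order, by $0,\frac1m,\dots,\frac{m-1}m$. Because $L_t$ is integral, the policy is unchanged.

This policy minimizes the objective with regularizer $\langle a,z\rangle$, so it has the trace (1). For two vectors $z,z'$, the biases differ by at most $\|z-z'\|_\infty$ and the increments by at most $1$.

For $\theta$ a power of two, arrange the rounded vectors in $[0,\theta)^m$ in the tree of dyadic cubes. A cube of side $s\ge2$ has radius $s$ and $2^m$ children. A unit cube has radius $1$ and $m!$ leaves. So $J^2\le Cm(\theta+\ln m)$.

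Theorem 1 and Lemma 3, started from a scale of order $\ln m$, prove the bound for every deterministic $z$. Taking expectations over $Z$ proves (a).

**Part (b).** Normalize $f(0)=0$, so that $0\le\psi\le\theta$. If two regularizers in the class are within $\rho$ uniformly, then so are their potentials. By strong convexity their actions are within $2\sqrt\rho$ in $\|\cdot\|_1$. Their increments are therefore within $2\rho+2\sqrt\rho$.

Split $[0,1]$ into $O(\ln m)$ dyadic intervals $[w/2,w]$ and one interval $[0,w]$ with $w\le1/m$. On each interval, Bronshtein's theorem covers the possible $f$ to accuracy $s\theta w$ with log-size $Cs^{-1/2}$. The resulting error in $\psi$ is at most $s\theta\sum_i(2a_i+1/m)=3s\theta$. So the class has log-covering number at most $C\sqrt{\theta/\rho}\,\ln m$ at accuracy $\rho$.

Build a tree of separated sets as in Section 2.3, down to $\rho_K\le n^{-2}$, with the policies $\mathsf{FTRL}_\psi$ as leaves. Passing to the nearest leaf changes a trace by at most $C$. Moreover,
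$$J\le C\sqrt{\ln m}\sum_k\Big((\rho_k+\sqrt{\rho_k})\sqrt{\theta/\rho_k}\Big)^{1/2}\le C\sqrt{\ln m}\,\big(\sqrt\theta+\theta^{1/4}\ln n\big).$$
For $\theta\ge\ln^4n$ this gives $J^2\le C\theta\ln m$. Apply Theorem 1 and Lemma 3, starting from that scale. ∎

## B Proof of Theorem 3

For $m=2$, draw fair bits until $|S|=k=\lfloor\theta\rfloor$. Every policy has expected regret $k/2$. By (2), one of the rules $T_{\pm(k-1/2)}$ has regret zero. So the price is at least $k/2$.

From now on let $d=m-1\ge2$, $k=\lfloor\theta/d\rfloor$ and $Q=[0,k]^d$. Describe an action by $p=(a_1,\dots,a_d)$, and put $S_{t,i}=L_{t,m}-L_{t,i}$ for $i\le d$. Then
$$\mathrm{Reg}(\mathsf{ALG},\ell^n)=\max\{0,S_{n,1},\dots,S_{n,d}\}-\sum_t\langle p_t,S_t-S_{t-1}\rangle. \tag{4}$$
The losses $\mathbf 1-e_i$ and $e_i$ move $S$ by $+e_i$ and $-e_i$ respectively.

**The regularizers.** Let $\mathcal U$ be the set of smooth functions $u$ with compact support in the interior of $Q$ and $\|\nabla^2u\|_{\mathrm{op}}\le\frac12$ everywhere. Let $\psi_u$ be the convex conjugate of $(\frac12\|S\|_2^2+u(S))/\theta$, restricted to the simplex. Its Hessian lies between $\frac23\theta I$ and $2\theta I$.

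The map $\Phi(S)=S+\nabla u(S)$ is a bijection of $\mathbb R^d$ that fixes every point outside the interior of $Q$. So it maps $Q$ onto $Q$. Thus $\nabla\psi_u(p)=\Phi^{-1}(\theta p)\in[0,\theta]^d$ on the simplex, and $\|\psi_u\|\le\theta$.

Let $p^0(S)$ be the projection of $S/\theta$ onto $\{p\ge0:\sum_ip_i\le1\}$, which is the action played when $u=0$. We claim that $\mathsf{FTRL}_{\psi_u}$ plays
$$p^0(S)+\nabla u(S)/\theta. \tag{5}$$
For $S\in Q$, this is the unconstrained optimizer $\Phi(S)/\theta$, which is feasible. For $S\notin Q$, the point $p^0(S)$ is not interior to $Q/\theta$. The gradients of $\psi_u$ and $\psi_0$ then agree there, so it still satisfies the optimality condition.

**The sequence.** Let $\lambda=\lceil\ln k\rceil$ if $d=2$ and $\lambda=1$ otherwise. Put $T=\lambda(k+1)^d$. In a prefix of at most $\theta$ rounds, move $S$ to a uniformly random lattice site $X_0\in Q$.

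Then make $T$ *moves*. A move takes a uniformly random unit step. If the step leaves $Q$, the move continues as a simple random walk in that coordinate until it returns. Let $X_j$ be the site after $j$ moves.

After the prefix, $S$ is a martingale. The chain $(X_j)$ is a stationary reflecting walk on the sites of $Q$. For any smooth $u$ with compact support in the interior of $Q$, define
$$M(u)=\sum_{j<T}\langle\nabla u(X_j),X_{j+1}-X_j\rangle,\qquad\text{and let}\quad W=\sup_{u\in\mathcal U}M(u).$$

**Lemma 5.** *There is $c_0>0$ such that $\mathbb P(W\ge c_0T)\ge2c_0$ for all large $k$.*

We prove the lemma below. Cut the sequence off $n'$ rounds after the prefix if it has not yet ended. The expected number of moves that leave $Q$ is $T/(k+1)$. Each return time $\tau$ satisfies $\mathbb E\min\{\tau,n'\}\le C\sqrt{n'}$. By Markov's inequality, the cutoff is reached with probability at most $(T+C\sqrt{n'}\,T/k)/n'$. Since $T\ge k^2$, this is at most $c_0$ for a suitable $n'\le C(T/k)^2$.

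Let $R$ be the expectation of the first term of (4) at the end of the sequence. Then $R\le\theta+\sqrt{n'}$. By (4) and the martingale property, every policy has expected regret at least $R-\theta$. By (5), taking $u=0$ when the cutoff is reached,
$$\mathbb E\inf_{u\in\mathcal U}\mathrm{Reg}(\psi_u,\cdot)\le R+\theta-c_0^2T/\theta .$$
So for $\varepsilon\le1$, any $A$ admissible in Definition 1 satisfies
$$A\ge c_0^2T/\theta-C\varepsilon T/k-4\theta .$$
For small $\varepsilon$ and large $\theta$, this is at least $c\lambda\theta^{d-1}$, as claimed. ∎

### B.1 Proof of Lemma 5

The chain $X$ is obtained by folding simple random walk on the torus $(\mathbb Z/(2k+2)\mathbb Z)^d$. The standard transition bound on the torus shows that its $j$-step return probabilities are at most $C((j+1)^{-d/2}+k^{-d})$. Their sum over $j<T$ is at most $C\lambda$. So the number $V_x$ of visits to a site $x$ before time $T$ satisfies $\mathbb EV_x=\lambda$ and $\mathbb EV_x^2\le C\lambda^2$.

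Write $\mathcal E(u)=\sum_x\|\nabla u(x)\|_2^2$, summed over lattice sites. Since $\nabla u$ vanishes at boundary sites, $M(u)$ is a martingale sum, and $\mathbb EM(u)^2=\lambda\mathcal E(u)/d$. The Burkholder and Cauchy–Schwarz inequalities give
$$\mathbb EM(u)^4\le C\,\mathbb E\Big(\sum_xV_x\|\nabla u(x)\|_2^2\Big)^2\le C\lambda^2\mathcal E(u)^2 .$$
By the Paley–Zygmund inequality,
$$\mathbb P\Big(|M(u)|\ge c\sqrt{\lambda\mathcal E(u)}\Big)\ge c. \tag{6}$$
We also use the fact that a $[0,1]$-valued variable with mean at least $c$ is at least $c/2$ with probability at least $c/2$.

**The case $d\ge3$.** Fix a smooth function $b$ supported in the ball of radius $\frac13$, with $\|\nabla^2b\|_{\mathrm{op}}\le\frac12$ and $\nabla b(0)\ne0$. Every signed sum of its translates to interior sites belongs to $\mathcal U$. Hence $W\ge\sum_x|M(b(\cdot-x))|$. By (6), with constant probability a constant fraction of these terms are at least $c$. Then $W\ge cT$.

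**The case $d=2$.** The linear functional $\nabla^2u\mapsto M(u)$ has norm $2W$ with respect to the supremum norm. By the Hahn–Banach and Riesz theorems, there are signed measures $\nu_{ij}$ on $Q$, of total variation at most $CW$, such that
$$M(u)=\sum_{i,j}\int\partial_i\partial_ju\,d\nu_{ij}$$
for all smooth $u$ with compact support in the interior of $Q$.

Let $\varphi$ be a smooth radial probability density on the unit disc, and let $\Gamma=\varphi*\ln|\cdot|$. Then $\Gamma(z)=\ln|z|$ for $|z|\ge1$. Let $\chi$ be a smooth cutoff supported inside $Q$ and equal to $1$ on $[k/4,3k/4]^2$, whose derivatives of order $j\le2$ are $O(k^{-j})$. For $y\in Q'=[3k/8,5k/8]^2$, put
$$u_y=\chi\cdot\big(\Gamma(\cdot-y)-\ln k\big).$$

The derivatives of $\chi$ are supported at distance between $k/8$ and $2k$ from $y$. So $\nabla^2u_y=\chi\nabla^2\Gamma(\cdot-y)+O(k^{-2})$ uniformly. With $f_{ij}=\varphi*(\chi\nu_{ij})$, this yields
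$$M(u_y)=\sum_{i,j}\partial_i\partial_j\big(\ln|\cdot|*f_{ij}\big)(y)+O(W/k^2),\qquad\|f_{ij}\|_{L^1}\le CW .$$

The Calderón–Zygmund weak-type inequality (Stein, 1970, Chapters II–III) states that, for smooth compactly supported $f$, the set where $|\partial_i\partial_j(\ln|\cdot|*f)|\ge s$ has area at most $C\|f\|_{L^1}/s$. The error term above has integral at most $CW$ over $Q'$. Therefore
$$\mathrm{area}\{y\in Q':|M(u_y)|\ge s\}\le CW/s\qquad\text{for all }s>0. \tag{7}$$

On the other hand, $\mathcal E(u_y)\ge\sum_{1\le|x-y|\le k/8}|x-y|^{-2}\ge c\ln k$. By (6) and Fubini's theorem, with constant probability we have $|M(u_y)|\ge c\ln k$ on a constant fraction of $Q'$. On that event, (7) gives $W\ge ck^2\ln k\ge cT$. ∎

## C Proof of Theorem 4

Experts $1$ and $2$ compete for the lead. The lags of the other experts form an *address* $z\in\{1,\dots,\theta-1\}^{m-2}$. The regularizer will store one coin toss at each address.

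**The sequence.** In round one, give loss $1$ to experts $3,\dots,m$ only. Then visit $q=\min\{(\theta-1)^{m-2},\lfloor c\sqrt n\rfloor\}$ distinct addresses along a path in the grid, starting from $(1,\dots,1)$.

At each address hold a *duel*. In each of its rounds, a fair coin sets $(\ell_{t,1},\ell_{t,2})$ to $(0,1)$ or $(1,0)$, and the other experts copy expert $1$. The duel ends when experts $1$ and $2$ are tied again. Let $\sigma_z\in\{1,2\}$ be the expert with zero loss in its first round. For addresses never visited, set $\sigma_z=1$.

To raise the lag of expert $i$ by one, give the loss $e_i$. To lower it by one, choose between $e_i$ and $\mathbf 1-e_i$ by fair coins until the lag first drops below its starting value. Experts $3,\dots,m$ are never leaders after round one. Cut the sequence, or pad it with zeros, to length $n$.

**Regret of the policy.** In a deterministic round $L^*$ is unchanged, so regret does not decrease. In a random round every expert has expected loss $\frac12$. The expected increase of $L^*$ is also $\frac12$, except in the first round of a duel, where it is $0$. So the expected regret is at least half the expected number of duels begun.

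The full schedule consists of at most $2q+1$ single rounds and $2q$ first-passage times $\tau$, each with $\mathbb E\min\{\tau,n\}\le C\sqrt n$. For small $c$, it fits in $n$ rounds with probability at least $\frac12$. Hence some realization has regret at least $q/4$. Fix such a realization.

**The regularizer.** Let $\eta>0$ be small, and put $v_z=\theta\mathbf 1-z$. Let $b_z\in\Delta$ place the weights $\eta v_z$ on experts $3,\dots,m$ and the remainder on $\sigma_z$. Assign it the cost
$$\xi_z=\eta\big(\tfrac12\|v_z\|_2^2-\theta\langle v_z,\mathbf 1\rangle\big).$$
Let $\mathcal H$ be the convex hull of the pairs $(b_z,\xi_z)$, $(e_1,0)$ and $(e_2,0)$. With $w=(1,1,\theta,\dots,\theta)$, define
$$\psi(a)=\min_{(b,\xi)\in\mathcal H}\Big\{\xi+\sum_iw_i(b_i-a_i)^+\Big\}.$$
This function is convex, with $\|\psi\|\le\theta$. It satisfies $-O(\eta)\le\psi\le1$ and $\psi(e_1),\psi(e_2)\le0$. The constants in $O(\eta)$ depend on $m$ and $\theta$.

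When the duel at $z$ begins, the lag vector is $g=(0,0,z)$, and $0\le g_i<w_i$ for every $i$. For fixed $b$, the expression $\langle a,g\rangle+\sum_iw_i(b_i-a_i)^+$ is therefore uniquely minimized at $a=b$. Moreover,
$$\langle b_{z'},g\rangle+\xi_{z'}=\tfrac\eta2\big(\|v_{z'}-v_z\|_2^2-\|v_z\|_2^2\big).$$
This is uniquely minimized at $z'=z$, where it is negative. So $\mathsf{FTRL}_\psi$ plays $b_z$ and loses only $O(\eta)$ in that round.

In every other round after the first, expert $1$ or $2$ is a leader. Comparing with that vertex shows that $\mathsf{FTRL}_\psi$ puts weight $O(\eta)$ on non-leaders. In these rounds all leaders incur the same loss, which equals the increase of $L^*$. So regret again grows by $O(\eta)$.

The regret is thus at most $1+O(\eta n)$ at all times. Choosing $\eta$ small enough completes the proof. ∎
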